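\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\ex}[1]{\left\langle#1\right\rangle}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The price of memory in re-weighted sampling: necessary and sufficient conditions for asymptotic expansions along a correlated trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Re-weighted averages are usually computed along correlated trajectories, but the expansion of their bias and variance in inverse powers of the number of samples is usually justified for independent data. We determine when this expansion survives dependence. For every order, every strong mixing rate, and arbitrary bounds on the tails of the observable and the weight, we give two integral conditions which together are necessary and sufficient for it to hold for all stationary sequences obeying these bounds. No negative moment of the weight is required. We also give a formula for every coefficient and a finite-sample bound on the remainder, which we evaluate for log-normal weights.
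\end{abstract}

\section{Introduction}

A simulation often samples a distribution other than the one of interest, and it hardly ever samples independently. The first defect is repaired by attaching a weight $w_i>0$ to each value $a_i$ of the observable, and forming
\begin{equation}
\bar a_n=\sum_{i=1}^n a_iw_i\Big/\sum_{i=1}^n w_i .
\end{equation}
The second is commonly dealt with by dividing $n$ by a correlation time. This is not obviously safe, because the rare configurations that carry the largest weights may also be those in which the trajectory lingers longest.

Ceriotti, Brain, Riordan and Manolopoulos \cite{cbrm} proved that the mean and variance of $\bar a_n$ have asymptotic expansions to all orders in $1/n$. They assumed that the samples are independent and that $a$, $w$ and $1/w$ have moments of all orders, and they remarked that one negative moment of $w$ is enough. Later work has weakened the moment assumptions at first order, still for independent samples. Agapiou et al.\ \cite{apss} bounded the bias and the mean squared error. Deligiannidis et al.\ \cite{djkw} improved the latter result, and identified the limit of $n$ times the bias under a joint moment condition and a negative moment condition.

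For dependent samples there is an extensive theory of Edgeworth and cumulant expansions of normalized sums \cite{gh,lahiri,jwz,la}. There is also a sharp criterion for the central limit theorem, which couples the mixing rate to the tail of the summands \cite{dmr,bradley}. We know of no corresponding criterion for expanding the moments of a ratio, whose denominator can come arbitrarily close to zero.

Here we supply such a criterion, at every order. Section~\ref{sec:stat} describes it, and Section~\ref{sec:ex} works out its consequences for power-law tails and for log-normal weights. The theorems are stated in Appendix~\ref{app:A}, which proves sufficiency. Necessity is proved in Appendix~\ref{app:B}.

\section{Statistics of correlated re-weighting}\label{sec:stat}

Let $(a_i,w_i)_{i\in\mathbb Z}$ be strictly stationary with $w_i>0$, and write $\ex{\cdot}$ for expectation. We describe its memory by a non-increasing sequence $\alpha_m\in[0,1]$, $m\ge1$, which tends to zero, and its tails by non-increasing, right-continuous functions $Q_a,Q_w:(0,1)\to[1,\infty)$. The sequence belongs to the class $\mathcal C(\alpha,Q_a,Q_w)$ if
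\[
|\Prob(E\cap E')-\Prob(E)\Prob(E')|\le\alpha_m
\]
whenever $E$ is determined by the samples with $i\le0$ and $E'$ by those with $i\ge m$, and if
\[
\Prob(|a_0|>Q_a(u))\le u,\qquad \Prob(w_0>Q_w(u))\le u\qquad(0<u<1).
\]
Independent samples correspond to $\alpha\equiv0$. Define
\begin{equation}
\ell(u)=\min\{m\ge1:\alpha_m\le u\},\qquad R(u)=\ell(u)Q_w(u).
\end{equation}
Loosely speaking, an event of probability $u$ can persist for $\ell(u)$ steps, during which it can accumulate a total weight $R(u)$.

We say that $f(n)$ has an \emph{expansion of order $k$} if $f(n)=\sum_{j=0}^kc_jn^{-j}+o(n^{-k})$. Take $s=1$ for the mean of $\bar a_n$ and $s=2$ for its variance. We prove that an expansion of order $k\ge1$ exists for every sequence in the class if and only if
\begin{align}
&\int_0^1Q_a(u)^s\,Q_w(u)\,R(u)^k\dd u<\infty,\label{eq:A}\\
&\lim_{n\to\infty}n^{k+1}\int_0^{\alpha_n/n}Q_a(u)^s\dd u=0 .\label{eq:B}
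\end{align}

These conditions exclude two different accidents. Condition \eqref{eq:A} controls long visits to configurations of \emph{large} weight. For a bounded observable and $k=1$ it is the condition of Doukhan, Massart and Rio \cite{dmr}, applied to $w$. Condition \eqref{eq:B} controls trajectories that spend the whole run among configurations of \emph{small} weight, so that a single outlier of $a$ can dominate the average. It does not involve $Q_w$, and it is vacuous for independent samples.

With $\mu=\ex{aw}/\ex w$, the first terms are those suggested by the delta method:
\begin{align}
\ex{\bar a_n}&=\mu-\frac1{n\ex w^2}\sum_{d\in\mathbb Z}\ex{(a_0-\mu)w_0w_d}+o(n^{-1}),\label{eq:first1}\\
\sigma^2(\bar a_n)&=\frac1{n\ex w^2}\sum_{d\in\mathbb Z}\ex{(a_0-\mu)w_0(a_d-\mu)w_d}+o(n^{-1}).\label{eq:first2}
\end{align}
The general coefficient is given in Eq.~\eqref{eq:coef}.

If $a$ and $w$ have all positive moments and $\alpha_m$ decays faster than every power, then \eqref{eq:A} and \eqref{eq:B} hold for all $k$. The theorem of \cite{cbrm} therefore extends to all such sequences, with no hypothesis on $1/w$.

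\section{The cost of heavy tails and slow mixing}\label{sec:ex}

\subsection{Power laws}

Let $Q_a(u)=u^{-1/r}$ with $r>s$, let $Q_w(u)=u^{-1/p}$, and let $\alpha_m=m^{-\theta}$. Then the expansion of order $k$ holds throughout the class precisely when
\begin{equation}
\frac sr+\frac{k+1}p+\frac k\theta<1
\qquad\text{and}\qquad
\frac sr+\frac{k+1}{\theta+1}<1 .
\end{equation}
Neither inequality implies the other. For bounded weights the second is the stricter one, so the expansion can fail because of small weights alone. For bounded $a$ and $w$, the criterion becomes $\sum_m m^{k-1}\alpha_m<\infty$.

For independent samples with $\ex{|a|^r}$ and $\ex{w^p}$ finite, H\"older's inequality shows that $s/r+(k+1)/p\le1$ suffices. In particular, we obtain the exact leading term of the mean squared error when $2/r+2/p\le1$. Theorem 2.2 of \cite{djkw} gives an $O(1/n)$ bound when $2/r+2/p+4/(pr)\le1$. Our conditions involve only the marginal tails, however. They do not subsume the first-order bias formula in Theorem 2.1 of \cite{djkw}, which uses a joint moment of $a$ and $w$.

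\subsection{An example: log-normal weights}

Suppose that $w\propto e^{-h}$, where $h$ has a Gaussian marginal distribution with variance $\sigma^2$. Suppose also that $|a-\mu|\le1$ and that $\alpha_m=e^{-m/T}$ with $T\ge1$. Normalize so that $\ex w=1$.

Parametrize $u$ as the probability that a standard Gaussian exceeds $x$. We may take $Q_w(u)=\max(1,e^{\sigma x-\sigma^2/2})$, and we have $\ell(u)\le1+T\ln(1/u)\le CT(1+x^2)$. A Gaussian integration in Eq.~\eqref{eq:bounded} then shows that, for $n\ge10(k+2)$, the error of the order-$k$ expansion of $\ex{(\bar a_n-\mu)^s}$ is at most
\begin{equation}
C_{k,s}\left[\frac{T(1+\sigma^2)\,e^{(k+2)\sigma^2/2}}{n}\right]^{k+1}.
\end{equation}
The constant does not depend on $\sigma$, $T$ or $n$. The error is thus small when $n/T$ is large and $\sigma^2$ is at most a fixed fraction, less than one, of $2\ln(n/T)/(k+2)$. This gives a rigorous sufficient condition on the logarithmic scale anticipated at the end of \cite{cbrm}.

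\section{Conclusions}

We have characterized the mixing rates and tails for which the bias and variance of a re-weighted average can be expanded to a given order. Each further order costs one more factor of $R=\ell Q_w$ in Eq.~\eqref{eq:A}, and one more power of $n$ in Eq.~\eqref{eq:B}. The second condition describes a failure that no upper bound on the weights can prevent. The characterization is exact for classes of sequences: an individual sequence may of course behave better than the worst member of its class.

\appendix

\section{Asymptotic expansions for correlated samples}\label{app:A}

Since $|\bar a_n|\le\max_{i\le n}|a_i|$, the moment of order $s$ exists whenever $\int Q_a^s<\infty$. Integrals without limits are over $(0,1)$. The main result is the following.

\begin{theorem}\label{th:main}
Let $k\ge1$ and $s\in\{1,2\}$, and suppose that $\int Q_a^s<\infty$. Put $f_1(n)=\ex{\bar a_n}$ and $f_2(n)=\sigma^2(\bar a_n)$. Then $f_s$ has an expansion of order $k$ for every sequence in $\mathcal C(\alpha,Q_a,Q_w)$ if and only if \eqref{eq:A} and \eqref{eq:B} both hold.
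\end{theorem}

Sufficiency will follow from a finite-sample estimate, which covers moments of every order.

\begin{theorem}\label{th:quant}
Let $k,s\ge1$ be integers, let $\ex w=1$, and put $b=a-\mu$. Suppose that $(b_i,w_i)$ belongs to $\mathcal C(\alpha,Q_b,Q_w)$ and that $\int Q_b^sR^k\dd\nu<\infty$, where $\mathrm d\nu=Q_w\dd u$. For $n\ge10(k+2)$ put $n'=\lfloor n/(10k+20)\rfloor$ and $\bar R=\int R\dd\nu$. Then
\[
\Big|\ex{(\bar a_n-\mu)^s}-\sum_{j=1}^kc_{s,j}n^{-j}\Big|\le C(\varepsilon_n+\lambda_n),
\]
where $c_{s,j}$ is given by Eq.~\eqref{eq:coef}, and
\[
\varepsilon_n=\int Q_b^s\Big(\frac Rn\Big)^k\min\Big(1,\frac Rn\Big)\dd\nu,\qquad
\lambda_n=n\int_0^{\alpha_{n'}/n}Q_b^s\dd u+\frac{\bar R^{k+2}}{n^{k+1}}\int Q_b^s\dd u .
\]
The constant $C$ depends only on $k$, $s$ and an upper bound for $\int Q_w$.
\end{theorem}

Below, $C$ denotes varying constants of this kind. Several ingredients of the proof are borrowed. Truncation at a level set by $R$ follows Rio \cite{riobook}. The nested centred moments, also called Boolean cumulants, are those of Statulevi\v cius \cite{ss}, and the telescoping is in the spirit of Tikhomirov \cite{tikh}. The use of Laplace transforms for moments of ratios is classical \cite{cressie}.

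\subsection{Preliminaries}

Let $X^*(u)=\inf\{x:\Prob(|X|>x)\le u\}$. For a non-increasing $H\ge0$, write $X\prec H$ if $\int_0^xX^*\le\int_0^xH$ for all $x$. If $X\prec H$ and $X'\prec H'$, then
\[
X+X'\prec H+H',\qquad XX'\prec HH',\qquad \ex X\prec H .
\]
The first two statements follow from the Hardy--Littlewood inequalities and Hardy's lemma \cite[Ch.~2]{bs}. The third holds because $x\int_0^1H\le\int_0^xH$.

Suppose that $X$ is determined by the samples up to some time $i$, and $X'$ by those from time $i+m$ onwards. Rio's inequality \cite{rio93} gives $|\cov(X,X')|\le4\int_0^{\alpha_m}X^*X'^*$ for real variables. For complex variables, with the bilinear covariance, it follows that
\begin{equation}\label{eq:rio}
|\cov(X,X')|\le16\int_0^{\alpha_m}HH'\dd u .
\end{equation}
We also use Chebyshev's association inequality: for non-increasing $\varphi_i\ge0$,
\begin{equation}\label{eq:assoc}
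\prod_{i=1}^L\int\varphi_i\dd\nu\le C^L\int\prod_{i=1}^L\varphi_i\dd\nu .
\end{equation}

\subsection{The coefficients}

Put $\mathcal NX=X-\ex X$, $B(X_1)=\ex{X_1}$, and
\[
B(X_1,\dots,X_l)=\ex{X_1\,\mathcal N(X_2\,\mathcal N(\cdots\mathcal NX_l))}.
\]
Because $\ex{X\,\mathcal NX'}=\ex{X'\,\mathcal NX}$, for every $1\le j<l$ we have
\begin{equation}\label{eq:split}
B(X_1,\dots,X_l)=\cov\big(X_j\mathcal N(X_{j-1}\cdots\mathcal NX_1),\;X_{j+1}\mathcal N(X_{j+2}\cdots\mathcal NX_l)\big).
\end{equation}
Let $X_j\prec H_j$ be a function of the sample at time $i_j$, where $i_1<\dots<i_l$. Splitting at the largest gap $\gamma$ between consecutive times gives
\begin{equation}\label{eq:Bbound}
|B(X_1,\dots,X_l)|\le C2^l\int_0^{\alpha_\gamma}H_1\cdots H_l\dd u .
\end{equation}
When $l=1$ we set $\gamma=0$ and $\alpha_0=1$.

With formal variables $\tau$ and $\zeta$, put $\xi_i=\tau b_iw_i-\zeta(w_i-1)$ and
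\begin{equation}\label{eq:K}
K_{m,d}=\sum_{l\ge1}\ \sum_{0=i_1<\dots<i_l=d}\ \sum_{\substack{r_1+\dots+r_l=m\\ r_j\ge1}}
\frac{B(\xi_{i_1}^{r_1},\dots,\xi_{i_l}^{r_l})}{r_1!\cdots r_l!}.
\end{equation}
Let $K^{[j]}_{m,d}$ be the coefficient of $\tau^j\zeta^{m-j}$; only $j\le s$ will be needed.

We have $bw\prec Q_bQ_w$ and $w-1\prec2Q_w$. Moreover $u<\alpha_\gamma$ if and only if $\gamma<\ell(u)$. A given $u$ therefore contributes to \eqref{eq:Bbound} for at most $\ell(u)^{l-1}$ choices of the gaps, and each of these has $d+1\le m\ell(u)$. For $0\le h\le k$ this gives
\begin{equation}\label{eq:Kbound}
\sum_{d\ge0}(d+1)^h|K^{[j]}_{m,d}|\le C^m\int Q_b^jQ_w^m\ell^{m-1+h}\dd u\le C^m\int Q_b^jR^{m-1+h}\dd\nu ,
\end{equation}
which is finite when $j\le s$ and $m-1+h\le k$.

Define $\beta_h(D,L)$ by
\[
\frac1{L!}\prod_{i=0}^{L-1}\big(1-(D+i)x\big)=\sum_h\beta_h(D,L)x^h ,
\]
so that $|\beta_h(D,L)|\le2^L(D+L)^h$. For $1\le j\le k$ let
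\begin{equation}\label{eq:P}
P_j(\zeta)=s!\,[\tau^s]\sum_{L\ge1}\ \sum_{\substack{m_1,\dots,m_L\ge2,\ h\ge0\\ \sum_i(m_i-1)+h=j}}\ \sum_{d_1,\dots,d_L\ge0}\beta_h\Big(\sum_id_i,L\Big)\prod_{i=1}^LK_{m_i,d_i},
\end{equation}
where $[\tau^s]$ extracts a coefficient. By \eqref{eq:assoc} and \eqref{eq:Kbound}, this is a polynomial of degree at most $2j$ whose coefficients are bounded by $C\int Q_b^sR^j\dd\nu$. Finally, put
\begin{equation}\label{eq:coef}
c_{s,j}=P_j\Big(-\frac{\mathrm d}{\mathrm dz}\Big)z^{-s}\Big|_{z=1}.
\end{equation}
In other words, each $\zeta^r$ in $P_j$ is replaced by $s(s+1)\cdots(s+r-1)$. For $j=1$, the identity $\sum_{d\ge0}K_{2,d}=\frac12\sum_{d\in\mathbb Z}\ex{\xi_0\xi_d}$ yields the coefficients in Eqs.~\eqref{eq:first1} and \eqref{eq:first2}.

\subsection{Truncation}

Let $Y=n^{-1}\sum_{i=1}^n b_iw_i$ and $W=n^{-1}\sum_{i=1}^n w_i$, so that $\bar a_n-\mu=Y/W$. Let $\Gamma=(0,1]\cup(1+\mathrm i\mathbb R)$. For $\zeta\in\Gamma$ put $t=\operatorname{Re}\zeta$ and $\rho=\max(1,|\zeta|)$, and note that $|\zeta|=t\rho$. We shall show that $\Phi(\zeta)=\ex{Y^se^{-\zeta W}}$ satisfies
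\begin{equation}\label{eq:key}
\Big|\Phi(\zeta)-e^{-\zeta}\sum_{j=1}^kP_j(\zeta)n^{-j}\Big|\le Ct^{1-s}\rho^{4k+2}\varepsilon_n .
\end{equation}

Fix $\zeta$, and let $\kappa\in(0,1)$ be a small constant, to be chosen below. Put $v=\inf\{u:R(u)\le\kappa n/\rho^2\}$, with $v=1$ if this set is empty. Since $R/n>\kappa/\rho^2$ on $(0,v)$,
\begin{equation}\label{eq:Delta}
\Delta:=\int_0^vQ_b^s(1+R/n)^k\dd\nu\le C\rho^{2k+2}\varepsilon_n .
\end{equation}
If the infimum is zero, we instead take $v>0$ so small that \eqref{eq:Delta} holds.

Jensen's inequality gives $|Y|^s\le W^{s-1}n^{-1}\sum|b_i|^sw_i$, and so
\begin{equation}\label{eq:trivial}
\ex{|Y|^se^{-tW}}\le Ct^{1-s}\int Q_b^s\dd\nu .
\end{equation}
If $v=1$, then each term on the left of \eqref{eq:key} is at most $Ct^{1-s}\rho^{2k}\Delta$, and \eqref{eq:key} follows.

Assume from now on that $v<1$. Put $A=Q_b(v)$, $M=Q_w(v)$ and $q=\ell(v)$. Then
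\begin{equation}\label{eq:levels}
qM\le\kappa n/\rho^2,\qquad\alpha_q\le v,\qquad A^sMv\le A^s\nu(0,v)\le\Delta .
\end{equation}
Let $b'$ be $b$ clipped to $[-A,A]$, let $w'=\min(w,M)$, and define $Y'$ and $W'$ from these variables. We have
\[
b-b'\prec Q_b1_{(0,v)},\qquad w-w'\prec Q_w1_{(0,v)},\qquad bw-b'w'\prec2Q_bQ_w1_{(0,v)} .
\]
In particular, $x=1-\ex{w'}$ and $y=\ex{b'w'}$ satisfy $0\le x\le\nu(0,v)$ and $|y|\le2\int_0^vQ_b\dd\nu$. We now make four changes in $\Phi(\zeta)$, each of which costs at most $C\rho t^{1-s}\Delta$.

(i) Replace $b$ by $b'$. The function $z(A+z)^{s-1}$ is convex for $z\ge0$, so Jensen's inequality bounds the change in $Y^s$ by $sW^{s-1}n^{-1}\sum|b_i-b_i'||b_i|^{s-1}w_i$. Now use $W^{s-1}e^{-tW}\le Ct^{1-s}$.

(ii) Move the weights linearly from $w$ to $w'$. Along this path $|Y|\le AW$ and $|\mathrm dY|\le A|\mathrm dW|$. Hence $|\mathrm d(Y^se^{-\zeta W})|\le C\rho t^{1-s}A^s|\mathrm dW|$, and the total change in $W$ has mean $x$.

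(iii) Multiply by $e^{-\zeta x}$. Here $|1-e^{-\zeta x}|\le t\rho x$ and $|Y'|^se^{-tW'}\le CA^st^{-s}$.

(iv) Replace $Y'$ by $Y'-y$. This costs at most $Ct^{1-s}(A^{s-1}|y|+|y|^s)\le Ct^{1-s}\Delta$.

The result of these changes is $e^{-\zeta}s!\,[\tau^s]Z_n$, where
\[
Z_p=\Big\langle\exp\Big(\frac1n\sum_{i=1}^p\xi'_i\Big)\Big\rangle,\qquad
\xi_i'=\tau\,\mathcal N(b_i'w_i')-\zeta\,\mathcal Nw_i' .
\]

\subsection{A renewal equation}

Define $K'_{m,d}$ as in \eqref{eq:K}, with $\xi'$ in place of $\xi$ and with all gaps restricted to be less than $q$. Put $R'=\min(\ell,q)\min(Q_w,M)$. The proof of \eqref{eq:Kbound} gives, for all $m$ and $j$ and for $h\le k$,
\begin{equation}\label{eq:Kprime}
\sum_d(d+1)^h|K'^{[j]}_{m,d}|\le C^m\int\min(Q_b,A)^jR'^{\,m-1+h}\dd\nu .
\end{equation}
The constant here does not depend on $\kappa$, and $R'\le\kappa n/\rho^2$.

Let $\tau$ be complex with $|\tau|\le t/A$, and put $g_i=e^{\xi_i'/n}-1$. Since $\operatorname{Re}(\tau b'w'-\zeta w')\le0$, we have $\operatorname{Re}\xi_i'\le2$. Any product of at most $n$ factors $1+g_i$ therefore has modulus at most $e^2$. For small $\kappa$ we also have $|g_i|\le G:=8t\rho M/n$ and $qG\le1/4$.

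Fix $1\le p\le n$, and put $F_i=\prod_{i<j\le p}(1+g_j)$. Then $Z_p-Z_{p-1}=\ex{g_1F_1}$, and for $i\le p$,
\[
\ex{F_i}=Z_{p-i},\qquad F_i=F_{i+q-1}+\sum_{i<j<i+q,\ j\le p}g_jF_j .
\]
Writing $F_{i_l}=\ex{F_{i_l}}+\mathcal NF_{i_l}$, we obtain
\begin{align*}
B(g_{i_1},\dots,g_{i_l}F_{i_l})={}&B(g_{i_1},\dots,g_{i_l})Z_{p-i_l}+B(g_{i_1},\dots,g_{i_l},F_{i_l+q-1})\\
&+\sum_{i_l<j<i_l+q,\ j\le p}B(g_{i_1},\dots,g_{i_l},g_jF_j).
\end{align*}
Starting from $\ex{g_1F_1}$, apply this identity repeatedly to the terms of the last sum. The process stops because the indices cannot exceed $p$.

Each term of the second kind contains a gap of at least $q$. By \eqref{eq:rio} and \eqref{eq:split} it is at most $C(2G)^l\alpha_q$, and there are at most $q^{l-1}$ such terms for each $l$. Their total is thus at most $CGv$. Expanding the $g_i$ in the terms of the first kind, and using $\ex{\xi_i'}=0$, we arrive at
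\begin{equation}\label{eq:renewal}
Z_p=Z_{p-1}+\sum_{d=0}^{p-1}U_dZ_{p-1-d}+O(Gv),\qquad U_d=\sum_{m\ge2}n^{-m}K'_{m,d}.
\end{equation}
By \eqref{eq:Kprime}, for small $\kappa$,
\[
\sum_d|U_d|\le n^{-1}\sum_{m\ge2}(C\rho)^m(\kappa/\rho^2)^{m-1}\le1/n .
\]

Let $\tilde Z_p$ solve \eqref{eq:renewal} without the error term, with $\tilde Z_0=1$. Induction on $p$ gives $|Z_n-\tilde Z_n|\le CnGv\le Ct\rho Mv$. Both functions are entire in $\tau$. Cauchy's estimate on the circle $|\tau|=t/A$ and Eq.~\eqref{eq:levels} then give
\[
\big|[\tau^s](Z_n-\tilde Z_n)\big|\le C\rho t^{1-s}\Delta .
\]

The recursion for $\tilde Z$ counts tilings of $n$ sites by single sites of weight $1$ and blocks of length $d+1$ and weight $U_d$. Hence
\begin{equation}\label{eq:tiling}
\tilde Z_n=\sum_{L\ge0}\ \sum_{m_i\ge2}\ \sum_{d_i\ge0}n^{-L}\binom{n-D}{L}\,n^{-J}\prod_{i=1}^LK'_{m_i,d_i}.
\end{equation}
Here $D=\sum d_i$ and $J=\sum(m_i-1)\ge L$, and the binomial coefficient is zero when $D+L>n$. We extract the coefficient of $\tau^s$, to which $L=0$ does not contribute.

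For a given $J$ there are at most $2^J$ choices of $(L,m_1,\dots,m_L)$. By \eqref{eq:assoc} and \eqref{eq:Kprime}, these contribute at most $C^J\rho^{2J}\int Q_b^s(R'/n)^J\dd\nu$. Since $R'/n\le\kappa/\rho^2$, a final choice of small $\kappa$ makes the sum over $J>k$ at most
\[
C\rho^{2k+2}\int Q_b^s(R'/n)^{k+1}\dd\nu\le C\rho^{2k+2}\varepsilon_n .
\]

For $J\le k$ we use
\[
\Big|n^{-L}\binom{n-D}{L}-\sum_{h=0}^{k-J}\beta_h(D,L)n^{-h}\Big|\le C\Big(\frac{D+L}n\Big)^{k-J+1}.
\]
When $D+L\le n$, this bounds the tail of a polynomial. When $D+L>n$, it bounds each term of the sum separately. As $D+L=\sum(d_i+1)$, Eqs.~\eqref{eq:assoc} and \eqref{eq:Kprime} show that these errors also total at most $C\rho^{2k+2}\varepsilon_n$. What remains of $s!\,[\tau^s]\tilde Z_n$ is $\sum_{j=1}^kP_j'(\zeta)n^{-j}$, where $P_j'$ is defined by \eqref{eq:P} with $K'$ in place of $K$.

It remains to remove the primes. For a term of $K$ with a gap of at least $q$, the integral in \eqref{eq:Bbound} lies within $(0,v)$. In the other terms we change the factors one at a time, and each difference is dominated by $C1_{(0,v)}$ times the majorant of the original factor. For $m-1+h\le k$ and $j\le s$ this gives
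\[
\sum_d(d+1)^h|K^{[j]}_{m,d}-K'^{[j]}_{m,d}|\le C\int_0^vQ_b^jR^{m-1+h}\dd\nu .
\]
The function $1_{(0,v)}$ is non-increasing, so \eqref{eq:assoc} yields $|P_j-P_j'|n^{-j}\le C\rho^{2k}\Delta$. Collecting the errors and using \eqref{eq:Delta} proves \eqref{eq:key}.

\subsection{Returning to the ratio}

Fix a smooth $\chi:\mathbb R\to[0,1]$ which is $0$ below $1/80$ and $1$ above $1/40$. The smooth function
\[
e^z\Big(\chi(z)z^{-s}-\frac1{(s-1)!}\int_0^1t^{s-1}e^{-tz}\dd t\Big)
\]
is, for $z\ge1/40$, a polynomial in $1/z$ with no constant term. Multiply it by a smooth cutoff which is $1$ for $z\ge0$ and $0$ for $z\le-1$. The product and all its derivatives are square integrable, so its Fourier transform is integrable against every polynomial. Fourier inversion therefore supplies a complex measure $\omega$ on $\Gamma$ with
\[
\chi(z)z^{-s}=\int_\Gamma e^{-\zeta z}\,\omega(\mathrm d\zeta)\quad(z\ge0),\qquad
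\int_\Gamma t^{1-s}\rho^j\,|\omega|(\mathrm d\zeta)<\infty\quad\text{for all }j.
\]
We integrate \eqref{eq:key} against $\omega$, using \eqref{eq:trivial} to justify Fubini's theorem. Differentiation at $z=1$ shows that $\int e^{-\zeta}P_j(\zeta)\,\omega(\mathrm d\zeta)=c_{s,j}$. Hence
\begin{equation}\label{eq:decomp}
\Big|\ex{(\bar a_n-\mu)^s}-\sum_{j=1}^kc_{s,j}n^{-j}-\Omega_{s,n}\Big|\le C\varepsilon_n,
\end{equation}
where $\Omega_{s,n}=\ex{(\bar a_n-\mu)^s(1-\chi(W))}$.

To bound $\Omega_{s,n}$, put $k'=k+2$ and divide the first $10k'n'$ sites into $10k'$ blocks of length $n'$. Call a block \emph{low} if its total weight is less than $n'/2$. By \eqref{eq:rio}, the variance of this total is at most $Cn'\bar R$, so a block is low with probability at most $C\bar R/n$. If $W<1/40$, then fewer than $k'$ blocks fail to be low, because $n'\ge n/(20k')$.

Take $2k'$ alternate blocks among the last $4k'$, and let $E$ be the event that at least $k'$ of them are low. Then $E$ contains $\{W<1/40\}$. The chosen blocks are at least $n'$ apart, so a union bound and repeated use of mixing give
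\begin{equation}\label{eq:low}
\Prob(W<1/40)\le\Prob(E)\le C\big((\bar R/n)^{k+2}+\alpha_{n'}\big).
\end{equation}

Let $X$ be the maximum of $|b_i|^s$ over the first $5k'$ blocks. Then $X^*(u)\le Q_b(u/n)^s$, and \eqref{eq:rio} gives
\[
\ex{X1_E}\le\ex X\Prob(E)+C\int_0^{\alpha_{n'}}Q_b(u/n)^s\dd u\le C\lambda_n .
\]
In the last step we used $\ex X\le n\int Q_b^s$ and $\alpha_{n'}\ex X\le\int_0^{\alpha_{n'}}Q_b(u/n)^s\dd u$. The maximum over the remaining sites is treated in the same way, using the first $4k'$ blocks. Since $|\bar a_n-\mu|\le\max_i|b_i|$, we obtain $|\Omega_{s,n}|\le C\lambda_n$. This proves Theorem~\ref{th:quant}.

When $Q_b=1$ we can use $|\Omega_{s,n}|\le\Prob(W<1/40)$ instead. As this probability is at most one, the exponent $k+2$ in its bound \eqref{eq:low} may be lowered to $k+1$. Jensen's inequality, and the fact that $R>n'$ on $(0,\alpha_{n'})$, then give
\begin{equation}\label{eq:bounded}
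\Big|\ex{(\bar a_n-\mu)^s}-\sum_{j=1}^kc_{s,j}n^{-j}\Big|\le\frac C{n^{k+1}}\int\ell^{k+1}Q_w^{k+2}\dd u .
\end{equation}

We can now prove sufficiency in Theorem~\ref{th:main}. After normalizing $w$, we may use constant multiples of $Q_a$ and $Q_w$ as the tail bounds in Theorem~\ref{th:quant}. Condition \eqref{eq:A} and dominated convergence give $\varepsilon_n=o(n^{-k})$. Condition \eqref{eq:B}, applied at $n'$, gives $\lambda_n=o(n^{-k})$. This settles $s=1$. The conditions for $s=2$ imply those for $s=1$, because $Q_a\ge1$, and so the expansion of the variance follows from those of the first two moments.

Note also that \eqref{eq:A} alone implies $m^k\alpha_m\le\int_0^{\alpha_m}\ell^k\dd u\to0$. By \eqref{eq:low}, it therefore implies
\begin{equation}\label{eq:lowsmall}
\Prob(W<1/40)=o(n^{-k}).
\end{equation}

\section{Necessity of the two conditions}\label{app:B}

As in the counterexamples to the central limit theorem in \cite{dmr,bradley}, we make rare values last as long as the mixing rate allows. We do this by covering $\mathbb Z$ with random intervals.

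Given $I\subset(0,1)$, take a Poisson process on $\mathbb Z\times I$ with intensity $\phi(u)\dd u$ at each site. A point $(i,u)$ represents the interval $\{i+1,\dots,i+N(u)\}$, with \emph{mark} $u$. In both of our constructions, finitely many intervals cover each site, and the sample at a site is determined by the covering interval with the smallest mark. At an uncovered site, $(a,w)=(0,1)$.

The resulting sequence is stationary. Conditionally on no interval covering both $0$ and $m$, the samples up to $0$ are independent of those from $m$ onwards. The mixing coefficient at lag $m$ is therefore at most twice the probability that such an interval exists, and hence at most
\begin{equation}\label{eq:pmix}
2\int_I(N(u)-m)_+\,\phi(u)\dd u .
\end{equation}

\subsection{Large weights}

Suppose that \eqref{eq:A} fails. Take $N=\ell$ and $\phi=1/(2\ell)$. If the smallest mark covering a site is $u$, put $(a,w)=(Q_a(u),\Lambda Q_w(u))$ there, where $\Lambda\ge2$ is a constant. By \eqref{eq:pmix}, the mixing coefficients are at most $\hat\alpha_m=|I\cap(0,\alpha_m)|\le\alpha_m$. A site is covered by a mark below $u$ with probability at most $|I\cap(0,u)|$. Thus $(a_i,w_i/\Lambda)$ belongs to $\mathcal C(\alpha,Q_a,Q_w)$, and the factor $\Lambda$ does not affect $\bar a_n$.

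First let $I$ be a finite union of intervals, bounded away from zero. The sequence is then bounded and finitely dependent, so Theorem~\ref{th:quant} applies. We claim that there are positive constants $\Lambda$, $\delta$, $c$ and $C$, depending only on $k$, with the following property. If
\[
\int_IQ_a^sQ_wR^{k-1}\dd u\le\delta\qquad\text{and}\qquad S=\int_IQ_a^sQ_wR^k\dd u,
\]
then the coefficient of $n^{-k}$ in $f_s$ has modulus at least $cS-C$.

To prove this, put $\delta=\eta\Lambda^{-k-1}$, with $\eta$ small. Then $|I|\le\delta$, $1\le\ex w\le1+\eta$ and $0\le\mu\le\eta$. Transfer $Q_a$, $\Lambda Q_w$ and $\ell$ from $I$ to $(0,|I|)$ by the measure-preserving map $u\mapsto|I\cap(0,u)|$, and extend them by $1$ on the rest of $(0,1)$. The resulting functions $\hat Q_a$ and $\hat Q_w$ are tail bounds for $a$ and $w$, with $\int\hat Q_w\le2$, and the resulting $\hat\ell$ corresponds to $\hat\alpha$. We use these functions in the estimates of Appendix~\ref{app:A}, whose constants then do not depend on $\Lambda$, $\eta$ or $I$.

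The sums in \eqref{eq:Kbound} with $m-1+h\le k-1$ are $O(1)$. The sum with $m=k$ and $h=1$ is $O(1+\Lambda^kS)$. Consequently all coefficients of order less than $k$ are $O(1)$, and so are the terms of $P_k$ with $L\ge2$. For both the mean and the variance, the coefficient of $n^{-k}$ is therefore
\begin{equation}\label{eq:top}
C_0\sum_dK^{[s]}_{k+1,d}+O(1+\Lambda^kS),
\end{equation}
where $C_0>0$ depends only on $k$ and $s$.

The terms of $\ex w^{k+1}K^{[s]}_{k+1,d}$ contain $s$ factors $aw-\mu w$ and $k+1-s$ factors $w-\ex w$, and carry the common sign $(-1)^{k+1-s}$. We simplify them in two ways.

First, replace these factors by $X=aw$ and $X'=w-1$. The differences are dominated by $\eta\hat Q_a\hat Q_w$ and $\eta\hat Q_w$.

Second, split each term with $l\ge2$ at its largest gap, as in \eqref{eq:split}, and delete the inner operators $\mathcal N$. Each of these subtracts the mean of an expression with between $1$ and $k$ factors $X$ or $X'$. These variables vanish at uncovered sites, so that mean is at most $C\Lambda^k\int_IQ_a^sQ_w^k\le C\eta$. It is thus dominated by $C\eta$ times the usual majorant, which is at least $1$.

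By the argument leading to \eqref{eq:Kbound}, the two simplifications cost at most $C\eta(1+\Lambda^{k+1}S)$ in total. Apart from its sign and its positive combinatorial factor, each term has now become either $\ex F$, if $l=1$, or $\cov(F,F')$. Here $F$ and $F'$ are products of factors $X$ and $X'$, and so are bounded, non-negative and increasing functions of the Poisson process. We show that each such term is at least
\begin{equation}\label{eq:covlow}
c\Lambda^{k+1}\int_IQ_a^sQ_w^{k+1}\frac{(\ell-d)_+}{\ell}\dd u .
\end{equation}

Let $V$ be the smallest mark of an interval covering both $0$ and $d$, with $V=\infty$ if there is none. For small $\eta$ we have $\Prob(V=\infty)\ge1/2$, and $V$ has density at least $(\ell-d)_+/(4\ell)$ on $I$. This proves \eqref{eq:covlow} when $l=1$.

For $l\ge2$, condition on the intervals covering both $0$ and $d$. The conditional means of $F$ and $F'$ are non-increasing functions $\psi(V)$ and $\psi'(V)$. The conditional covariance is non-negative, by the Harris--FKG inequality for increasing functions of a Poisson process \cite[Ch.~20]{lp}. Comparing $V$ with an independent copy, we obtain
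\[
\cov(F,F')\ge\cov(\psi(V),\psi'(V))\ge\tfrac12\ex{(\psi(V)-\psi(\infty))(\psi'(V)-\psi'(\infty))}.
\]
With probability at least $1-(k+1)\delta\ge1/2$, no other interval covers any of the sites $i_1,\dots,i_l$. Hence $\psi(u)-\psi(\infty)$ is at least half the value taken by $F$ when all these sites have mark $u$, and likewise for $\psi'$. Since $\Lambda Q_w-1\ge\Lambda Q_w/2$, this proves \eqref{eq:covlow}.

By the multinomial theorem, the sum of $(\ell-d)_+/(r_1!\cdots r_l!)$ over $d$ and over the indices in \eqref{eq:K}, with $m=k+1$, equals $\ell^{k+1}/(k+1)!$. The modulus of \eqref{eq:top} is therefore at least
\[
\big((c-C\eta)\Lambda^{k+1}-C\Lambda^k\big)S-C .
\]
Choosing $\eta$ small and then $\Lambda$ large proves the claim.

We now combine infinitely many sets of marks. Choose $\gamma_1,\dots,\gamma_{k+1}$ so that $\sum_r\gamma_rr^{-j}$ is $0$ for $0\le j<k$ and $1$ for $j=k$. Put
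\[
\mathcal T_nf=n^k\sum_{r=1}^{k+1}\gamma_rf(rn).
\]
If $f$ has an expansion of order $k$, then $\mathcal T_nf$ converges to its last coefficient.

Since \eqref{eq:A} fails and $\int Q_a^s<\infty$, we have $R(u)\to\infty$ as $u\to0$. Arbitrarily close to zero there is therefore an interval $I_j$, bounded away from zero, with
\[
\int_{I_j}Q_a^sQ_wR^k\dd u=1,\qquad\int_{I_j}Q_a^sQ_wR^{k-1}\dd u\le2^{-j}\delta .
\]
We choose disjoint $I_1,I_2,\dots$ in turn. Let $f^{(j)}$ be the function $f_s$ for the set of marks $I_1\cup\dots\cup I_j$. By the claim, there is an $n_j\ge j$ with $|\mathcal T_{n_j}f^{(j)}|\ge cj-C-1$.

Require all later marks to lie below a number $x_j>0$. They then alter any of the first $n$ samples with probability at most $nx_j$. With or without them, $|\bar a_n|^s\le\sum_i|a_i|^s\prec nQ_a^s$. For small enough $x_j$, they therefore change $\mathcal T_{n_j}f^{(j)}$ by at most $1$. For $I=\bigcup_jI_j$ the sequence $\mathcal T_nf_s$ is thus unbounded, and $f_s$ has no expansion of order $k$.

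\subsection{Small weights}

Suppose now that \eqref{eq:A} holds and \eqref{eq:B} fails. Then there is a $\gamma>0$ for which we can choose inductively integers $2\le N_1<N_2<\cdots$ and intervals $I_j=(x_j,\alpha_{N_j}/N_j)$, with $x_j>0$ and $\alpha_{N_1}\le1/2$, such that
\begin{gather*}
N_j^{k+1}\int_{I_j}Q_a^s\dd u\ge\gamma,\qquad \alpha_{N_{j+1}}\le\min(x_j,\alpha_{N_j}/2),\\
N_j^{2k+4}\int_0^{\alpha_{N_{j+1}}}Q_a^s\dd u\le1 .
\end{gather*}
Take $I=\bigcup_jI_j$ and $\phi=1/4$, with $N(u)=N_j$ on $I_j$. Put $n_j=\lfloor N_j/2\rfloor$. An interval with mark $u\in I_j$ assigns $(a,w)=(Q_a(u),1)$ to its $n_j$th site, and $(a,w)=(0,1/N_j)$ to its other sites.

By \eqref{eq:pmix}, the mixing coefficient at lag $m$ is at most $\hat\alpha_m=\alpha_{N_j}$, where $N_j$ is the first length exceeding $m$. Thus $\hat\alpha_m\le\alpha_m$. We also have $w\le1$ and $\Prob(a>Q_a(u))\le u/4$, so the sequence belongs to $\mathcal C(\alpha,Q_a,Q_w)$. A site is covered with probability at most $1/4$, so $\ex w\ge1/2$. As before, $W$ denotes the average of the normalized weights $w_i/\ex w$.

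Because \eqref{eq:A} holds, we may use \eqref{eq:decomp} and \eqref{eq:lowsmall}. They show that, for some polynomial $\Pi$ of degree at most $k$,
\begin{equation}\label{eq:fs}
f_s(n)=\Pi(1/n)+(1+o(1))\,\Omega_{s,n}+o(n^{-k}).
\end{equation}
For $s=1$ this is immediate. For $s=2$ we must also subtract the squared bias, which differs from a polynomial in $1/n$ by $O(|\Omega_{1,n}|/n+\Omega_{1,n}^2)+o(n^{-k})$. The Cauchy--Schwarz inequality gives $\Omega_{1,n}^2\le\Prob(W<1/40)\,\Omega_{2,n}$, so this difference is $o(\Omega_{2,n})+o(n^{-k})$.

Along $n=N_j^2$ we eventually have $n'\ge N_j$, and hence $\hat\alpha_{n'}\le\alpha_{N_{j+1}}$. The bound $|\Omega_{s,n}|\le C\lambda_n$, applied with $\hat\alpha$, then gives $\Omega_{s,n}=O(n^{-k-1})$. Any expansion of $f_s$ of order $k$ must therefore equal $\Pi(1/n)$.

Now take $n=n_j$. Consider the event that, among the intervals meeting $\{1,\dots,n\}$, the one with the smallest mark has mark $u\in I_j$ and has its $n$th site in $\{1,\dots,n\}$. This interval covers the whole run. Hence $\bar a_n\ge Q_a(u)/2$ and $W\le4/n$, so that $\chi(W)=0$ for large $j$.

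There are $n$ possible positions for this interval. The expected number of intervals with smaller marks that meet the run is at most $\sum_{i\ge j}2N_i|I_i|/4\le\alpha_{N_j}\le1/2$. Since $\bar a_n\ge0$ always, it follows that
\[
\ex{\bar a_n^s(1-\chi(W))}\ge2^{-s}\,\frac n8\int_{I_j}Q_a^s\dd u\ge cn^{-k}
\]
for some $c>0$. For $s\in\{1,2\}$ and $z\ge0$ we have $(z-\mu)^s\ge z^s/2-\mu^s$. Together with \eqref{eq:lowsmall}, this gives $\Omega_{s,n}\ge cn^{-k}/3$ for all large $j$.

By \eqref{eq:fs}, $f_s(n)-\Pi(1/n)$ is not $o(n^{-k})$. Thus $f_s$ has no expansion of order $k$, and the proof of Theorem~\ref{th:main} is complete.

\end{document}
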